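# On Achieving Optimal Adversarial Test Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Telgarsky (2023) proved that adversarial training of shallow ReLU networks approaches the optimal adversarial test error when an oracle supplies optimal attacks, and asked whether a weaker attack could do the same. We show that for Euclidean perturbations it suffices to train on the worst of $N$ draws of Gaussian noise and then smooth the network. For log-concave inputs and arbitrary labels, $N$ depends only on the target accuracy. For inputs with bounded density relative to a Gaussian, and any fixed radius and accuracy, the width, sample size and running time are all polynomial in the dimension. The resulting classifier has a *certified* test error, against optimal attacks, within $\epsilon$ of the best adversarial error of any measurable classifier. The method is also consistent for every bounded distribution. A single projected gradient step with restarts gives a polynomial-time guarantee for general convex perturbation sets, including $\ell_\infty$ balls, up to an arbitrarily small Euclidean slack.

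## 1 Introduction

Adversarial training defends a network by fitting it to attacked examples (Madry et al., 2018). The attacks used in training are heuristics, and defenses that withstand one attack have often fallen to a stronger one (Athalye et al., 2018). One would like an efficient training procedure that is as robust as possible against *every* attack.

Li and Telgarsky (2023) obtained the second half of this goal. They showed that adversarial training of a shallow network competes with all measurable predictors. However, each step calls an oracle that globally maximizes the loss over the perturbation set. Their width and sample size also depend on a complexity measure that is only shown to be finite. They ask whether training with a weaker attack can give a guarantee against optimal attacks, and suggest that this may be too much to hope for.

We give a positive answer, using an attack that computes no gradients. It adds Gaussian noise to the input $N$ times and keeps the copy with the largest loss. For standard Gaussian inputs in $\mathbb R^d$, arbitrary labels, and perturbation radius $\tau\le1$, training with this attack takes time $d^{\tilde O(1/(\tau^2\epsilon^3))}$ and produces a classifier with

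$$\mathbb E[\text{adversarial test error}]\ \le\ \inf_{h\text{ measurable}}(\text{adversarial test error of }h)+\epsilon .$$

The radius is the same on both sides. The classifier is the majority vote of the trained network under noise.

### 1.1 Our Contributions

1. **Properties of the noise attack (Section 3).** For every log-concave input distribution, the optimal hinge risk under the noise attack equals the optimal adversarial zero-one risk up to $O(\epsilon)$, with $N$ independent of the dimension and the radius (cf. Theorem 3.4). In particular, the usual randomized smoothing certificate can reach the optimal adversarial error. For arbitrary distributions we prove a version with a smoothed benchmark (cf. Proposition 3.5).

2. **Adversarial training (Section 4).** We bound the certified test error of stochastic gradient descent with the noise attack, for any distribution and all large widths (cf. Theorem 4.1).
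   - **Polynomial time.** If the inputs are dominated by a Gaussian, the optimal error is approached in time polynomial in $d$ (cf. Corollary 4.2).
   - **General distributions.** One parameter schedule is consistent for every distribution on the unit ball (cf. Corollary 4.3).
   - **General perturbation sets.** For convex perturbation sets, one projected gradient step with a dimension-free number of restarts replaces the oracle (cf. Theorem 4.4).

## 2 Related Work

**Guarantees for adversarial training.** Gao et al. (2019) bound the training loss against a given attack. Montasser et al. (2021) use online learning to bound the test error against the attack used in training, and our optimization argument shares that idea. Mianjy and Arora (2023) analyze a gradient attack for linearly separable data. Peng (2026) gives minimax rates for global minimizers of adversarial objectives in regression, with a curse of dimensionality.

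**Efficient robust learning.** The closest work is by Lange, Marcussen and Vasilyan (2026), who extend a result of Lange and Vasilyan (2025) on halfspaces. For standard Gaussian inputs, they consider the classifiers whose boundary has an $r$-neighborhood of mass at most $\Gamma r$ for all $r$. Let $\mathrm{opt}_\Gamma$ be the best clean error in this class. Their polynomial-time convex program attains clean error $\mathrm{opt}_\Gamma+\epsilon$ and adversarial error $\mathrm{opt}_\Gamma+O(\Gamma\tau)$. The optimal adversarial error is at most $\mathrm{opt}_\Gamma+\Gamma\tau$, and we approach that optimum itself, although we do not separately control clean error. We know of no earlier polynomial-time algorithm in the literature that does so.

Robust learning is computationally hard in general (Bubeck et al., 2019; Degwekar et al., 2019; Awasthi et al., 2019). Recent results for VC classes concern sample and oracle complexity (Montasser, 2026; Hanneke and Shaeiri, 2026).

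**Noise and smoothing.** Training on the worst of several random draws is an existing heuristic, known as worst-of-$k$ (Engstrom et al., 2019) and MaxUp (Gong et al., 2021). The smoothing certificate is due to Cohen et al. (2019), following Lecuyer et al. (2019). Salman et al. (2019) train by attacking the smoothed network. Gao et al. (2020) study the accuracy lost by smoothing.

**Techniques.** The link between optimal adversarial risk and matchings is due to Bhagoji et al. (2019) and Pydi and Jog (2020). Averaging over thresholds follows Li and Telgarsky (2023). A Gaussian observation makes a log-concave posterior strongly log-concave, as in stochastic localization (Eldan, 2013), and we combine this with the two-set argument of Maurey (1991). Our near-initialization analysis follows Ji and Telgarsky (2020) and Arora et al. (2019). The change of measure behind Theorem 4.4 is also used by Lange, Marcussen and Vasilyan (2026).

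## 3 Properties of the Noise Attack

### 3.1 Setting

Let $\mathcal D$ be a Borel distribution on $\mathbb R^d\times\{\pm1\}$ with input marginal $\mu$. We assume nothing about the labels. A classifier is a Borel map $h:\mathbb R^d\to\{\pm1\}$, the norm $\|\cdot\|$ is Euclidean, and $\operatorname{sgn}(0)=1$. The adversarial risk and its optimum are

$$\mathcal R_\tau(h)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z:\ \|z-x\|\le\tau,\ h(z)\ne y\big],\qquad \mathcal R^*_\tau=\inf_h\mathcal R_\tau(h).$$

The event above is analytic, hence measurable for the completion of $\mathcal D$.

**Smoothing.** Throughout, $Z,Z_1,Z_2,\dots$ are independent standard Gaussian vectors, and $\Phi$ is the standard normal distribution function. Write $S_\sigma f(x)=\mathbb E f(x+\sigma Z)$ and $p_h(x,y)=\Pr[h(x+\sigma Z)\ne y]$. The Neyman–Pearson argument of Cohen et al. (2019) gives

$$p_h(z,y)\le\Phi\big(\Phi^{-1}(p_h(x,y))+\|z-x\|/\sigma\big).\tag{1}$$

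Hence the *certified risk*

$$\mathcal C_r(h)=\Pr_{\mathcal D}\big[p_h(x,y)\ge\Phi(-r/\sigma)\big]$$

satisfies $\mathcal R^*_\tau\le\mathcal R_\tau(\operatorname{sgn}S_\sigma h)\le\mathcal C_r(h)$ whenever $r\ge\tau$.

**The attack.** Let $\ell(u)=\frac12\max(0,1-u)$. Given a real-valued predictor $f$ and an example $(x,y)$, the *noise attack* returns the point among $x+\sigma Z_1,\dots,x+\sigma Z_N$ with the largest loss. Its risk is

$$\mathcal L(f)=\mathbb E\max_{j\le N}\ell\big(yf(x+\sigma Z_j)\big).$$

These points are not projected onto the perturbation ball.

**Domination.** Fix $\epsilon\in(0,1/2]$. We say that $\mu$ is *$\kappa$-dominated* by a probability measure $\nu$ in either of two cases:

- $\mu\le\kappa\nu$, in which case we set $\alpha=\epsilon/\kappa$;
- $\|d\mu/d\nu\|_{L^2(\nu)}\le\kappa$, in which case we set $\alpha=(\epsilon/\kappa)^2$.

In both cases $\nu(E)\le\alpha$ implies $\mu(E)\le\epsilon$, and $\mathbb E_\mu|u|\le\kappa\|u\|_{L^2(\nu)}$ for all $u$. The first case covers conditioning $\nu$ on an event, such as a margin. The second covers every mixture of Gaussians $\mathcal N(c,I)$ with $\|c\|\le M$, by taking $\nu=\mathcal N(0,I)$ and $\kappa=e^{M^2/2}$.

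### 3.2 Results

Low risk under the noise attack always yields a certificate.

**Lemma 3.1.** *Let $\theta$ be uniform on $[-1,1]$. For every $\mathcal D$, $f$, $\sigma$, $N$ and $r$,*

$$\mathbb E_\theta\,\mathcal C_r(\operatorname{sgn}(f-\theta))\le\mathcal L(f)+e^{-N\Phi(-r/\sigma)}.$$

The lemma needs $N$ to be about $e^{r^2/2\sigma^2}$. The difficulty is to show that some predictor survives this many draws. The noise has norm about $\sigma\sqrt d$, so an optimal robust classifier need not survive even one. We use a different classifier, which decodes the label from the noisy point.

**Lemma 3.2.** *Let $\nu$ be log-concave, let $A_+,A_-$ be Borel sets at distance at least $2s>0$, and let $\sigma_0>0$. There is a classifier $h$ with*

$$\sum_{y=\pm1}\int_{A_y}\Pr[h(x+\sigma_0Z)\ne y]\,d\nu(x)\le e^{-s^2/2\sigma_0^2}.$$

This exponent matches the one required by Lemma 3.1, so $s$ only has to be slightly larger than $r$. The next lemma provides that extra separation at a dimension-free cost.

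**Lemma 3.3.** *Let $\nu$ be log-concave, let $A_+,A_-$ be compact sets at distance at least $2\tau>0$, and let $\beta>0$. One can delete from them Borel sets of total $\nu$-measure at most $8\beta$ so that the remaining sets are at distance at least $2\tau(1+\beta)$.*

To combine the lemmas, set

$$b=\frac{\alpha}{24},\quad t=\sqrt{\frac{10}{b}\ln\frac1b},\quad r=(1+b)\tau,\quad \sigma=\frac rt,\quad N=\left\lceil\frac{\ln(1/\epsilon)}{\Phi(-t)}\right\rceil .\tag{2}$$

Then $N=(1/\alpha)^{O(1/\alpha)}$, whatever $d$, $\tau$ and $\nu$ are.

**Theorem 3.4.** *Suppose $\mu$ is $\kappa$-dominated by a log-concave measure, and choose parameters as in (2). There is a classifier $h$ such that $g=S_{\sigma\sqrt b}\,h$ satisfies*

$$\mathcal R^*_\tau-\epsilon\le\inf_f\mathcal L(f)\le\mathcal L(g)\le\mathcal R^*_\tau+4\epsilon.$$

*Consequently, every predictor $f$ satisfies*

$$\mathbb E_\theta\,\mathcal C_r(\operatorname{sgn}(f-\theta))-\mathcal R^*_\tau\le\mathcal L(f)-\inf_{f'}\mathcal L(f')+5\epsilon .$$

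Without log-concavity, we can still compete with the optimum for $\mathcal D_\sigma$, the law of $(x+\sigma Z,y)$.

**Proposition 3.5.** *Let $\mathcal D$ and $r,\sigma>0$ be arbitrary. Set $N=\lceil\ln(1/\epsilon)/\Phi(-r/\sigma)\rceil$ and $s=r+4\sigma\sqrt{\ln(1/\epsilon)}$. Then $\inf_f\mathcal L(f)\le\mathcal R_s^*(\mathcal D_\sigma)+2\epsilon$.*

## 4 Adversarial Training

### 4.1 Setting

We first normalize the inputs and add a bias coordinate. Fix $R>0$. Let $\bar x=(x/R,\sqrt{1-\|x\|^2/R^2})$ if $\|x\|\le R$, and $\bar x=(x/\|x\|,0)$ otherwise. Then $\xi(x)=(\bar x,1)/\sqrt2$ is a unit vector in $\mathbb R^{d+2}$. The network is

$$f(W;x)=\frac{\rho}{\sqrt m}\sum_{j=1}^m a_j\max\big(0,\langle w_j,\xi(x)\rangle\big).$$

The signs $a_j$ are independent, uniform and not trained. The initial matrix $W_0$ has independent standard Gaussian entries. We take the derivative of the ReLU at zero to be $1$.

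For $i=0,\dots,n-1$, training proceeds as follows.

1. Draw a fresh example $(x_i,y_i)\sim\mathcal D$, and let $z_i$ be the output of the noise attack on $f(W_i;\cdot)$.
2. Set $W_{i+1}=W_i-\eta\nabla_W\ell(y_if(W_i;z_i))$.

Finally, draw $I\in\{0,\dots,n-1\}$ and $\theta\in[-1,1]$ uniformly, and let $\hat h=\operatorname{sgn}(f(W_I;\cdot)-\theta)$. The output is $\operatorname{sgn}S_\sigma\hat h$. We always use

$$\rho=n^{-1/2},\qquad\eta=n^{1/2},\qquad m\ge n^4.$$

Running times count arithmetic operations and Gaussian draws.

Our reference predictors are infinite-width networks. For standard Gaussian $v\in\mathbb R^{d+2}$ and a square-integrable $U:\mathbb R^{d+2}\to\mathbb R^{d+2}$, let

$$f_U(x)=\mathbb E_v\big[\langle U(v),\xi(x)\rangle\mathbf 1[\langle v,\xi(x)\rangle\ge0]\big],\qquad\|U\|^2=\mathbb E_v\|U(v)\|^2 .$$

Note that $|f_U|\le\|U\|$ everywhere. We measure approximation error by

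$$\|e\|_*=\mathbb E_{x\sim\mu}\sqrt{S_\sigma(e^2)(x)}.$$

Under $\kappa$-domination, $\|e\|_*\le\kappa\|e\|_{L^2(\nu_\sigma)}$, where $\nu_\sigma=\nu*\mathcal N(0,\sigma^2I)$.

### 4.2 Results

Expectations below are over the data and all the randomness of training.

**Theorem 4.1.** *For every $\mathcal D$, $\sigma$, $N$, $r$, every bounded Borel $g$ and every $U$,*

$$\mathbb E\,\mathcal C_r(\hat h)\le\mathcal L(g)+\sqrt N\,\|f_U-g\|_*+4(1+\|U\|)^2\sqrt{\frac Nn}+e^{-N\Phi(-r/\sigma)}.$$

Taking $g$ from Theorem 3.4 gives our main result.

**Corollary 4.2 (optimal error in polynomial time).** *Let $\tau\in(0,1]$, and suppose $\mu$ is $\kappa$-dominated by $\mathcal N(0,\Sigma)$ for an unknown $\Sigma\preceq I$. Choose $r,\sigma,N$ as in (2). There are*

$$k=O\!\left(\frac{\ln^2(1/\alpha)}{\tau^2\alpha^3}\right),\qquad R=O(dk^3),\qquad n=(dk)^{O(k)},$$

*depending only on $d,\tau,\kappa,\epsilon,\alpha$, such that training with $m=n^4$ takes time $(dk)^{O(k)}$ and*

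$$\mathbb E\,\mathcal R_\tau(\operatorname{sgn}S_\sigma\hat h)\le\mathbb E\,\mathcal C_r(\hat h)\le\mathcal R^*_\tau+7\epsilon .$$

Larger radii reduce to $\tau=1$ by rescaling. The excess risk is nonnegative, so Markov's inequality turns the bound into one that holds with any fixed probability.

The output is also efficient to evaluate. Suppose $x$ is certified and $\|z-x\|\le\tau$. By (1), each vote $\hat h(z+\sigma Z)$ is correct with probability at least $\Phi(b\tau/\sigma)=\frac12+\Omega(\sqrt b)$. A majority of $O(b^{-1}\ln(1/\delta))$ fresh votes is therefore correct with probability $1-\delta$, however $z$ was chosen.

The next corollary removes the oracle from the consistency guarantee of Li and Telgarsky (2023) for Euclidean perturbations, with convergence in expectation.

**Corollary 4.3 (all bounded distributions).** *Let $\mu$ be any distribution on the unit ball, and let $\tau>0$. With $R=2+\tau$, $\sigma=\tau/\sqrt{\ln n}$ and $N=\lceil\sqrt n\ln n\rceil$, we have $\mathbb E\,\mathcal C_\tau(\hat h)\to\mathcal R^*_\tau$ as $n\to\infty$.*

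We now turn to perturbation sets $x+K$, with risks $\mathcal R_K$ and $\mathcal R_K^*$ defined as before. Let $B_2$ be the Euclidean unit ball. Assume that $K$ is convex and compact, that $0\in K\subseteq QB_2$, and that the projection $\Pi_K$ is efficiently computable. An example is the $\ell_\infty$ ball of radius $Q/\sqrt d$.

Let $F_W=S_\sigma(\operatorname{clip}f(W;\cdot))$, where clipping is to $[-1,1]$. In step 1 of training, we now attack $F_{W_i}$ by the one-step method of Lemma 4.7 to obtain $u_i\in K$. We then set $z_i=x_i+u_i+\sigma Z$ with fresh noise $Z$.

**Theorem 4.4 (convex perturbation sets).** *Suppose $\mu\le\kappa\,\mathcal N(0,I)$ and $d\ge2$, and let $\zeta\in(0,1]$. For suitable parameters, this procedure takes time $d^{\operatorname{poly}(Q,\kappa,1/\epsilon,1/\zeta)}$, uses a number of restarts per attack that is independent of $d$, and satisfies*

$$\mathbb E\,\mathcal R_K(\operatorname{sgn}(F_{W_I}-\theta))\le\mathcal R^*_{K+\zeta B_2}+8\epsilon .$$

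Some slack is necessary here. For the $\ell_\infty$ ball above, every function of the signs of $\lfloor\epsilon\sqrt d/Q\rfloor$ coordinates is constant on $x+K$ with Gaussian probability at least $1-\epsilon$. These functions cannot be learned from polynomially many samples.

### 4.3 Proof Sketch

#### 4.3.1 Optimization and generalization

Call a randomized attack *$\Lambda$-diffuse* if, for every fixed network and example $(x,y)$, its output $z$ satisfies

$$\mathbb E\,e(z)\le\Lambda\sqrt{S_\sigma(e^2)(x)}\quad\text{for all Borel }e\ge0 .$$

Necessarily $\Lambda\ge1$. The noise attack is $\sqrt N$-diffuse, because $e(z)^2\le\sum_je(x+\sigma Z_j)^2$. Against a diffuse attack, we only need to linearize the network on average, rather than uniformly over inputs.

**Lemma 4.5.** *Train with any $\Lambda$-diffuse attack. For every bounded Borel $g$ and every $U$,*

$$\frac1n\sum_{i<n}\mathbb E\big[\ell(y_if(W_i;z_i))-\ell(y_ig(z_i))\big]\le\Lambda\|f_U-g\|_*+\frac{4\Lambda(1+\|U\|)^2}{\sqrt n}.$$

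Since each example is fresh, this is already a bound on test loss.

#### 4.3.2 Approximation

For the same reason, it suffices to approximate the reference function in $L^2$.

**Lemma 4.6.** *Let $\sigma,\sigma_1\in(0,1]$ and $\delta\in(0,1)$.*

*(a) Every polynomial agrees on $RB_2$ with some $f_U$.*

*(b) Let $\nu$ be log-concave with $\mathbb E_\nu\|x\|^2\le d$. Suppose $|g|\le1$ and $g$ is within $\delta$ of a polynomial of degree at most $k$ in $L^2(\nu_\sigma)$, where $k\ge1$. Let $R=Cdk^2\ln(2/(\sigma\delta))$ for a large absolute constant $C$. Then some $U$ satisfies $\|f_U-g\|_{L^2(\nu_\sigma)}\le2\delta$ and $\|U\|\le(R/\sigma)^{O(k)}$.*

*(c) If $\nu=\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$, and $g=S_{\sigma_1}h$ with $|h|\le1$, then the hypothesis of (b) holds with $k=\lceil8\sigma_1^{-2}\ln(1/\delta)\rceil$.*

#### 4.3.3 The one-step attack

Let $G:\mathbb R^d\to[-1,1]$ be Borel, and let $\Psi=S_\sigma G$. In training, $G(u)=-y\operatorname{clip}f(W;x+u)$. Set

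$$\varsigma=\sigma/\sqrt2,\qquad\gamma=Q^2/\epsilon,\qquad M=\lceil32Q^4/(\sigma\epsilon)^4\rceil.$$

One restart draws independent standard Gaussians $Z_i,Z_{il}$ and computes

$$v=\frac1{Md\varsigma}\sum_{i\le M}\sum_{l\le d}G(\varsigma Z_i+\varsigma Z_{il})Z_{il},\qquad u=\Pi_K(\gamma v).$$

This is a projected ascent step from the origin, using estimated gradients of $S_\varsigma G$ at $M$ random points.

**Lemma 4.7.** *Run $J=\lceil4\ln(1/\epsilon)e^{2MQ^2/\sigma^2}\rceil$ restarts. Estimate $\Psi$ at each result from $O(\epsilon^{-2}\ln(J/\epsilon))$ samples, and return the result $\hat u$ with the largest estimate. Then $\mathbb E\Psi(\hat u)\ge\max_K\Psi-7\epsilon$.*

## 5 Discussion and Open Problems

**Dependence on accuracy.** Our bounds are polynomial in $d$ for fixed $\epsilon$ and $\tau$, but they are far from practical. We do not claim that the exponent or the number of draws is optimal. Can feature learning improve the exponent?

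**Beyond Gaussian domination.** The proof of Corollary 4.2 uses Gaussianity only through Lemma 4.6(c). The function $g$ has a dimension-free Lipschitz constant. Polynomial time therefore extends to any family of log-concave measures with $\mathbb E_\nu\|x\|^2\le d$ for which Lipschitz functions have polynomial approximations of dimension-free degree in $L^2(\nu_\sigma)$. Bizeul and Klartag (2025) study such approximation rates. Lange, Marcussen and Vasilyan (2026) use a similar assumption for strongly log-concave measures.

**The unsmoothed network.** Our guarantees concern the smoothed network. We do not show that the network itself is robust, or that PGD run entirely inside the perturbation set succeeds.

**More than two classes.** The threshold rounding in Lemma 3.1 is specific to binary labels. Polynomial-time learning of the multiclass optimum remains open.

## A Appendix

### A.1 Noise Attack Proofs

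Given a classifier $h$, consider for each label $y$ the set of points whose closed $\tau$-ball is labeled $y$ throughout. Points from the two sets are more than $2\tau$ apart, since otherwise their midpoint would have both labels. By inner regularity, for every $\epsilon>0$ there are therefore compact sets $A_\pm$ with

$$\operatorname{dist}(A_+,A_-)>2\tau,\qquad\Pr_{\mathcal D}[x\notin A_y]\le\mathcal R^*_\tau+\epsilon.\tag{3}$$

The empty set is at infinite distance from everything. If a log-concave measure is degenerate, we take densities on the affine hull of its support.

**Proof of Lemma 3.1.** Let $h_\theta=\operatorname{sgn}(f-\theta)$. Fix $y$ and points $z_1,\dots,z_N$. The probability over $\theta$ that $h_\theta(z_j)\ne y$ for some $j$ is $\min(1,\max_j\ell(yf(z_j)))$. Averaging over the example and the noise gives

$$\mathbb E_\theta\mathbb E_{\mathcal D}\big[1-(1-p_{h_\theta}(x,y))^N\big]\le\mathcal L(f).$$

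Now apply $\mathbf 1[p\ge q]\le1-(1-p)^N+e^{-Nq}$ with $q=\Phi(-r/\sigma)$. ∎

**Proof of Lemma 3.2.** Draw $x\sim\nu$ and let $z=x+\sigma_0Z$. The posterior $\nu^z$ of $x$ given $z$ has a density $\pi$ proportional to the density of $\nu$ times $e^{-\|x-z\|^2/2\sigma_0^2}$. For $a\in A_+$ and $a'\in A_-$, log-concavity and the parallelogram law give

$$\pi\Big(\frac{a+a'}2\Big)\ge e^{\|a-a'\|^2/8\sigma_0^2}\sqrt{\pi(a)\pi(a')}\ge e^{s^2/2\sigma_0^2}\sqrt{\pi(a)\pi(a')}.$$

The Prékopa–Leindler inequality, applied to $\pi\mathbf 1_{A_+}$, $\pi\mathbf 1_{A_-}$ and $e^{-s^2/2\sigma_0^2}\pi$, yields

$$\sqrt{\nu^z(A_+)\nu^z(A_-)}\le e^{-s^2/2\sigma_0^2}.$$

Let $h(z)=\operatorname{sgn}(\nu^z(A_+)-\nu^z(A_-))$. Conditioning on $z$, the sum in the lemma equals $\mathbb E_z\min(\nu^z(A_+),\nu^z(A_-))$. The minimum is at most the geometric mean. ∎

For Lemma 3.3 we use displacement convexity of entropy (McCann, 1997; Ambrosio et al., 2008, Section 9.4). Let $\nu$ be log-concave, and let $(X_0,X_1)$ be an optimal coupling, for the squared Euclidean cost, of two compactly supported laws with finite relative entropy with respect to $\nu$. Then the relative entropy of the law of $X_s=(1-s)X_0+sX_1$ with respect to $\nu$ is convex in $s\in[0,1]$.

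**Proof of Lemma 3.3.** Partition $A_+$ and $A_-$ into finitely many Borel cells of diameter at most $\beta\tau$, and weight each cell by its $\nu$-measure. Join cells on opposite sides if their distance is less than $2\tau(1+\beta)$. Let $\omega$ be the minimum weight of a vertex cover of this bipartite graph. Deleting the cover gives the required separation, so it remains to show $\omega\le8\beta$. Assume $\omega>0$.

By max-flow min-cut, there is a fractional matching of total mass $\omega$ that uses each cell at most to its weight. Spread the mass of each edge over its two cells, according to the product of the normalized restrictions of $\nu$. This gives a measure of mass $\omega$ on $A_+\times A_-$. Both of its marginals are at most $\nu$, and all its pairs have length at most $2\tau(1+2\beta)$.

Replace it by an optimal coupling of the same marginals for the squared cost. By Jensen's inequality the mean length is at most $2\tau(1+2\beta)$, and every length is at least $2\tau$. By Markov's inequality, the pairs of length at most $2\tau(1+4\beta)$ have mass $\omega'\ge\omega/2$.

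Restrict to these pairs and normalize, obtaining $(X_0,X_1)$. A restriction of an optimal coupling is optimal for its own marginals. Those marginals are at most $\nu/\omega'$, so their relative entropies are at most $\ln(1/\omega')$. By displacement convexity, the same holds for every $X_s$. A law carried by a set $E$ has relative entropy at least $\ln(1/\nu(E))$. Hence every Borel set that contains $X_s$ almost surely has $\nu$-measure at least $\omega'$.

Let $\varphi(z)=\operatorname{dist}(z,A_+)/(2\tau)$. Since $\varphi(X_0)=0$ and $\varphi(X_1)\ge1$, the triangle inequality gives

$$s(1+4\beta)-4\beta\le\varphi(X_s)\le s(1+4\beta).$$

For $s=0,4\beta,8\beta,\ldots\le1$ these intervals are disjoint, and there are at least $1/(4\beta)$ of them. Each has a preimage under $\varphi$ of $\nu$-measure at least $\omega'$. Therefore $\omega'\le4\beta$ and $\omega\le8\beta$. ∎

**Proof of Theorem 3.4.** Since $e^{-N\Phi(-t)}\le\epsilon$ and $\mathcal C_r\ge\mathcal R^*_\tau$, the lower bound follows from Lemma 3.1. The final claim follows from Lemma 3.1 and the upper bound on $\mathcal L(g)$, which we now prove.

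Take $A_\pm$ from (3) and apply Lemma 3.3 with $\beta=3b$. This deletes $\nu$-measure at most $24b=\alpha$, hence $\mu$-measure at most $\epsilon$. Since $1+3b\ge(1+b)^2$, the remaining sets $A'_\pm$ are at distance at least $2s$, where $s=(1+b)r$. They satisfy $\Pr[x\notin A'_y]\le\mathcal R^*_\tau+2\epsilon$.

Apply Lemma 3.2 to these sets with $\sigma_0^2=(1+b)\sigma^2$, obtaining $h$. Write $p(x,y)=\Pr[h(x+\sigma_0Z)\ne y]$, and note that $s^2/\sigma_0^2=(1+b)t^2$.

Because $b\le1/48$, each of $12$, $t$ and $\ln(1/\epsilon)$ is at most $1/b$. Using $\Phi(-t)\ge e^{-t^2/2}/(6t)$ for $t\ge1$, we get

$$N\le12t\ln(1/\epsilon)e^{t^2/2}\le b^{-3}e^{t^2/2}.$$

It follows that

$$\sum_y\int_{A'_y}Np(x,y)\,d\nu(x)\le b^{-3}e^{-bt^2/2}=b^2\le\alpha\epsilon .$$

By Markov's inequality, the set $E=\bigcup_y\{x\in A'_y:Np(x,y)>\epsilon\}$ has $\nu(E)\le\alpha$. Hence $\mu(E)\le\epsilon$.

The function $g=S_{\sigma\sqrt b}h$ takes values in $[-1,1]$, where $\ell$ is affine, and $S_\sigma g=S_{\sigma_0}h$. Thus $\mathbb E_Z\ell(yg(x+\sigma Z))=p(x,y)$. Bounding the maximum by the sum, for each fixed $(x,y)$,

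$$\mathbb E\max_j\ell(yg(x+\sigma Z_j))\le\min(1,Np(x,y)).$$

Therefore $\mathcal L(g)\le\Pr[x\notin A'_y]+\mu(E)+\epsilon\le\mathcal R^*_\tau+4\epsilon$. ∎

**Proof of Proposition 3.5.** Fix a classifier $h$. Let $q(x,y)$ be the probability that $h$ equals $y$ on the whole ball of radius $s$ around $x+\sigma Z$. Then $\mathbb E(1-q)$ is the adversarial risk of $h$ on $\mathcal D_\sigma$ at radius $s$, and $\Pr[q<\epsilon]\le\mathbb E(1-q)+\epsilon$.

Write $L=\ln(1/\epsilon)$, so that $\Phi^{-1}(\epsilon)\ge-\sqrt{2L}$. If $q(x,y)\ge\epsilon$, Gaussian isoperimetry gives

$$p_h(x,y)\le\Phi(\sqrt{2L}-s/\sigma)\le\Phi(-r/\sigma-2\sqrt L)\le\epsilon^2\Phi(-r/\sigma).$$

The last step uses $\Phi(-u-v)\le e^{-v^2/2}\Phi(-u)$ for $u,v\ge0$. At such points $Np_h\le2L\epsilon^2\le\epsilon$. Hence $\mathcal L(h)\le\mathbb E(1-q)+2\epsilon$. Take the infimum over $h$. ∎

### A.2 Optimization Proofs

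**Proof of Lemma 4.5.** Let $B=\|U\|$, and let $V$ be the matrix with rows $w_{0,j}+a_jU(w_{0,j})/(\rho\sqrt m)$. Then $\mathbb E\|V-W_0\|_F^2=nB^2$. Write $f^{(i)}(W;z)=\langle\nabla_Wf(W_i;z),W\rangle$. By homogeneity, $f^{(i)}(W_i;z)=f(W_i;z)$.

Step $i$ of training is a subgradient step on the convex, $\rho$-Lipschitz function $W\mapsto\ell(y_if^{(i)}(W;z_i))$. Hence

$$\|W_{i+1}-V\|_F^2\le\|W_i-V\|_F^2-2\eta\big[\ell(y_if(W_i;z_i))-\ell(y_if^{(i)}(V;z_i))\big]+\eta^2\rho^2 .$$

Summing over $i$ and taking expectations,

$$\frac1n\sum_{i<n}\mathbb E\big[\ell(y_if(W_i;z_i))-\ell(y_if^{(i)}(V;z_i))\big]\le\frac{B^2+1}{2\sqrt n}.\tag{4}$$

We next compare $f^{(i)}(V;\cdot)$ with $f_U$. During training each row moves by at most $\Delta=n\eta\rho/\sqrt m=n/\sqrt m\le1/n$. Fix $z$, write $\xi=\xi(z)$, and let $\chi_j=\mathbf 1[|\langle w_{0,j},\xi\rangle|\le\Delta]$. Neuron $j$ can change its activation at $z$ only if $\chi_j=1$. So for all $i$ we have $|f^{(i)}(V;z)-f_U(z)|\le e_0(z)$, where

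$$\begin{aligned}e_0(z)={}&|f(W_0;z)|+\Big|\frac1m\sum_j\langle U(w_{0,j}),\xi\rangle\mathbf 1[\langle w_{0,j},\xi\rangle\ge0]-f_U(z)\Big|\\&+\frac{\rho\Delta}{\sqrt m}\sum_j\chi_j+\frac1m\sum_j\chi_j\|U(w_{0,j})\|.\end{aligned}$$

The function $e_0$ depends only on the initialization. An average of $m$ independent copies of a variable $X$ has $L^2$ norm at most $|\mathbb EX|+\|X\|_2/\sqrt m$. Also $\mathbb E\chi_j\le\Delta$ and $\rho\Delta\sqrt m=\sqrt n$. For fixed $z$, the $L^2$ norms of the four terms over the initialization are therefore at most

$$\rho,\qquad\frac B{\sqrt m},\qquad\sqrt n\Big(\Delta+\frac1{\sqrt m}\Big),\qquad B\sqrt\Delta+\frac B{\sqrt m}.$$

Their sum is at most $3(B+1)/\sqrt n$.

Condition on the initialization, the earlier steps and $(x_i,y_i)$, and apply diffuseness. Since $x_i$ is independent of the initialization, Jensen's inequality gives $\mathbb E e_0(z_i)\le3\Lambda(B+1)/\sqrt n$. Likewise, $\mathbb E|f_U(z_i)-g(z_i)|\le\Lambda\|f_U-g\|_*$.

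Insert both bounds into (4), using that $\ell$ is $1$-Lipschitz and that $(B^2+1)/2+3\Lambda(B+1)\le4\Lambda(B+1)^2$. ∎

**Proof of Lemma 4.7.** For any $|G|\le1$ and $s>0$, we have $\nabla S_sG(u)=\mathbb E[G(u+sZ)Z]/s$, which has norm at most $1/s$.

Let $u^*$ maximize $\Psi(u)-\|u\|^2/(2\gamma)$ over $K$. Then $\Psi(u^*)\ge\max_K\Psi-\epsilon/2$. First-order optimality gives $u^*=\Pi_K(\gamma\nabla\Psi(u^*))$.

Consider an auxiliary law under which each $\varsigma Z_i$ is shifted by $u^*$, while the $Z_{il}$ are unchanged. Under this law, $v$ is an average of $M$ independent vectors with mean $\nabla\Psi(u^*)$. Given $Z_i$, the $i$th vector has squared mean at most $\varsigma^{-2}$. It is an average of $d$ terms of second moment at most $d\varsigma^{-2}$, so its conditional variance is also at most $\varsigma^{-2}$. Hence

$$\mathbb E\|v-\nabla\Psi(u^*)\|^2\le\frac{4}{\sigma^2M}.$$

The event $E=\{\|v-\nabla\Psi(u^*)\|^2\le8/(\sigma^2M)\}$ thus has auxiliary probability at least $1/2$. On $E$, since projection is nonexpansive and $\Psi$ is $(1/\sigma)$-Lipschitz,

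$$\Psi(u)\ge\Psi(u^*)-\frac{\gamma\sqrt8}{\sigma^2\sqrt M}\ge\max_K\Psi-\epsilon .$$

The likelihood ratio of the auxiliary law to the true law has second moment $e^{M\|u^*\|^2/\varsigma^2}\le e^{2MQ^2/\sigma^2}$. By Cauchy–Schwarz, the true probability of $E$ is at least $\frac14e^{-2MQ^2/\sigma^2}$. So some restart succeeds with probability at least $1-\epsilon$.

By Hoeffding's inequality, all $J$ estimates are within $\epsilon$ with probability at least $1-\epsilon$. The shortfall $\max_K\Psi-\Psi(\hat u)$ is then at most $3\epsilon$ with probability at least $1-2\epsilon$. It is always at most $2$, so its mean is at most $7\epsilon$. ∎

### A.3 Approximation Proofs

Let $H_q$ be the monic Hermite polynomials. For a multi-index $\mathbf j$, let $H_{\mathbf j}$ be the corresponding product, so that $\mathbb EH_{\mathbf j}(v)^2=\mathbf j!$.

**Proof of Lemma 4.6.** *(a)* Consider a monomial $(x/R)^{\mathbf i}$ of degree at most $k$. Let $\mathbf j=(\mathbf i,0,e)$, where $e\in\{0,1\}$ is chosen to make $q=|\mathbf j|$ odd. For $\|x\|\le R$ and $\xi=\xi(x)$, we have $\xi^{\mathbf j}=2^{-q/2}(x/R)^{\mathbf i}$.

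The Hermite generating function gives $\mathbb E[H_{\mathbf j}(v)\mid\langle v,\xi\rangle]=\xi^{\mathbf j}H_q(\langle v,\xi\rangle)$. Therefore

$$\mathbb E\big[H_{\mathbf j}(v)\mathbf 1[\langle v,\xi\rangle\ge0]\big]=\xi^{\mathbf j}\,\frac{H_{q-1}(0)}{\sqrt{2\pi}},$$

and $|H_{q-1}(0)|\ge1$ because $q-1$ is even. Take $U(v)$ to be a suitable multiple of $H_{\mathbf j}(v)$ times the last basis vector. Then $f_U$ equals the monomial on $RB_2$, and $\|U\|\le4(2q)^{q/2}$ with $q\le k+1$. Linearity proves (a).

*(b)* Let $P$ be the approximating polynomial, so that $\|P\|_{L^2(\nu_\sigma)}\le2$. Two applications of Markov's inequality give a point $x_0$ with $\|x_0\|\le2\sqrt d$ and $\mathbb EP(x_0+\sigma Z)^2\le16$. Thus

$$P(x)=\sum_{|\mathbf i|\le k}c_{\mathbf i}H_{\mathbf i}\big((x-x_0)/\sigma\big),\qquad|c_{\mathbf i}|\le4 .$$

There are at most $(d+1)^k$ terms, and the absolute coefficients of each $H_{\mathbf i}$ sum to at most $k^k$. As a polynomial in $x/R$, each coordinate of $(x-x_0)/\sigma$ has absolute coefficients summing to at most $3R/\sigma$. So those of $P$ sum to at most $4(3(d+1)kR/\sigma)^k$. By the proof of (a), $P=f_U$ on $RB_2$ for some $U$ with $\|U\|\le(R/\sigma)^{O(k)}$.

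The measure $\nu_\sigma$ is log-concave with second moment at most $2d$. Borell's lemma gives $\nu_\sigma(\|x\|>R)\le2e^{-R/(C_0\sqrt d)}$ for an absolute constant $C_0$. Outside $RB_2$ we have $|f_U-g|\le1+\|U\|$. Hence

$$\|f_U-g\|_{L^2(\nu_\sigma)}\le\delta+\sqrt2(1+\|U\|)e^{-R/(2C_0\sqrt d)}.$$

For large $C$, the quantity $R/\sqrt d=C\sqrt d\,k^2\ln(2/(\sigma\delta))$ exceeds any fixed multiple of $k\ln(R/\sigma)+\ln(2/\delta)$. The last term is then at most $\delta$.

*(c)* Let $T=\Sigma+\sigma^2I\preceq2I$ and $c=\sigma_1^2/2$. Since $\sigma_1^2I\succeq cT$, noise with covariance $\sigma_1^2I$ splits into noise with covariance $cT$ and an independent Gaussian remainder. Absorb the remainder into $h$ and substitute $x=T^{1/2}u$. This gives

$$g(T^{1/2}u)=\mathbb E\,\tilde h\big(\lambda u+\sqrt{1-\lambda^2}\,Z\big),\qquad\lambda=(1+c)^{-1/2},$$

for some $|\tilde h|\le1$. Under $\nu_\sigma$, the vector $u$ is standard Gaussian. The operator on the right multiplies Hermite components of degree $q$ by $\lambda^q$. Truncating at degree $k$ therefore has $L^2$ error at most $\lambda^k\le e^{-k\sigma_1^2/8}\le\delta$. ∎

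### A.4 Adversarial Training Results

**Proof of Theorem 4.1.** The example and the noise at step $i$ are independent of $W_i$. Hence $\mathbb E\ell(y_if(W_i;z_i))=\mathbb E\mathcal L(f(W_i;\cdot))$. Since $z_i$ is one of the $N$ candidates, $\mathbb E\ell(y_ig(z_i))\le\mathcal L(g)$. Apply Lemma 4.5 with $\Lambda=\sqrt N$, and then Lemma 3.1 to $f(W_I;\cdot)$. ∎

**Proof of Corollary 4.2.** Take $g$ from Theorem 3.4, and note that $\sigma\le1$. Let $\delta=\epsilon/(2\kappa\sqrt N)$. Since $\kappa\le1/b$, we have $\ln(1/\delta)=O(t^2)$. Lemma 4.6(c) applies with $\sigma_1=\sigma\sqrt b$ and

$$k=\left\lceil\frac{8\ln(1/\delta)}{b\sigma^2}\right\rceil=O\Big(\frac{t^4}{b\tau^2}\Big)=O\Big(\frac{\ln^2(1/\alpha)}{\tau^2\alpha^3}\Big).$$

Each of $1/\sigma$, $1/\epsilon$, $\ln(1/\delta)$ and $\ln N$ is $O(k)$. Lemma 4.6(b) therefore gives $R=O(dk^3)$ and a $U$ with $\|U\|\le B$, where $B=(dk)^{O(k)}$, such that

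$$\sqrt N\,\|f_U-g\|_*\le2\kappa\delta\sqrt N=\epsilon.$$

Take $n=\lceil16N(1+B)^4/\epsilon^2\rceil$. In Theorem 4.1, the first term is at most $\mathcal R^*_\tau+4\epsilon$, and each of the other three is at most $\epsilon$. The running time is $O(nNmd)=(dk)^{O(k)}$. ∎

**Proof of Corollary 4.3.** Fix $\epsilon>0$, and take $A_\pm$ as in (3), inside the unit ball. Choose $s\in(\tau,\tau+1]$ with $2s<\operatorname{dist}(A_+,A_-)$. The sets $A_y+sB_2$ are disjoint compact subsets of $RB_2$.

By Urysohn's lemma, the Weierstrass theorem and Lemma 4.6(a), there is a $U$, independent of $n$, with $|f_U|\le1$ on $RB_2$ and $yf_U\ge1-\epsilon$ on $A_y+sB_2$. Splitting on whether all $N$ noise vectors have norm at most $s$,

$$\mathcal L(f_U)\le\mathcal R^*_\tau+2\epsilon+(1+\|U\|)\,N\Pr[\sigma\|Z\|>s].$$

The probability is $n^{-s^2/(2\tau^2)+o(1)}$, so the last term tends to zero. Also $N/n\to0$, and $N\Phi(-\tau/\sigma)\ge\sqrt{\ln n}/6\to\infty$.

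Theorem 4.1 with $g=f_U$ and $r=\tau$ gives $\limsup_n\mathbb E\,\mathcal C_\tau(\hat h)\le\mathcal R^*_\tau+2\epsilon$. The claim follows because $\epsilon$ is arbitrary and $\mathcal C_\tau\ge\mathcal R^*_\tau$. ∎

**Proof of Theorem 4.4.** Let $\sigma=\frac\zeta2\sqrt{\epsilon/\kappa}$ and $\lambda=(1+2\sigma^2)^{-1/2}$.

*The attack.* For $\|u\|\le Q$, the likelihood ratio of $\mathcal N(x+u,\sigma^2I)$ to $\mathcal N(x,\sigma^2I)$ has second moment at most $e^{Q^2/\sigma^2}$. By Cauchy–Schwarz, the attack is $\Lambda$-diffuse with $\Lambda=e^{Q^2/2\sigma^2}$.

Since $\ell(yf)\ge(1-y\operatorname{clip}f)/2$, Lemma 4.7 gives

$$\mathbb E\ell(y_if(W_i;z_i))\ge\mathbb E\max_{u\in K}\frac{1-y_iF_{W_i}(x_i+u)}2-4\epsilon=\mathbb E\,\mathcal R_K(\operatorname{sgn}(F_{W_i}-\theta))-4\epsilon.\tag{5}$$

The equality is the threshold calculation from the proof of Lemma 3.1.

*The reference function.* As in (3), choose a classifier $h$ and compact sets $A_\pm$ such that $h=y$ on $A_y+K+\zeta B_2$ and $\Pr[x\notin A_y]\le\mathcal R^*_{K+\zeta B_2}+\epsilon$. Let $g(z)=\mathbb Eh(\lambda(z+\sigma Z))$ and $x'=\lambda(x+\sqrt2\sigma Z)$. For $u\in K$ we have $\lambda u\in K$, so

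$$\mathbb E_Z\ell(yg(x+u+\sigma Z))=\Pr_Z[h(x'+\lambda u)\ne y]\le\Pr_Z[\operatorname{dist}(x',A_y)>\zeta].$$

The right side does not depend on $u$.

If $x$ is standard Gaussian, then $x$ and $x'$ are $\lambda$-correlated standard Gaussians. For nonempty $A_y$, let $\varphi=\operatorname{dist}(\cdot,A_y)$. Expanding $\varphi$ in Hermite polynomials and using $1-\lambda^q\le q(1-\lambda)$,

$$\mathbb E(\varphi(x)-\varphi(x'))^2\le2(1-\lambda)\,\mathbb E\|\nabla\varphi\|^2\le2\sigma^2 .$$

So the Gaussian probability that $x\in A_y$ and $\varphi(x')>\zeta$ is at most $2\sigma^2/\zeta^2$. Summing over $y$ and using $\mu\le\kappa\mathcal N(0,I)$,

$$\mathbb E\ell(y_ig(z_i))\le\mathcal R^*_{K+\zeta B_2}+\epsilon+\frac{4\kappa\sigma^2}{\zeta^2}=\mathcal R^*_{K+\zeta B_2}+2\epsilon.\tag{6}$$

*Parameters.* Apply Lemma 4.6(b,c) with $\sigma_1=\sigma$ and $\delta=\epsilon/(2\kappa\Lambda)$. This gives $k=\operatorname{poly}(Q,\kappa,1/\epsilon,1/\zeta)$ and a $U$ with $\Lambda\|f_U-g\|_*\le\epsilon$ and $\|U\|\le B$, where $B=(dk)^{O(k)}$. Take $n=\lceil16\Lambda^2(1+B)^4/\epsilon^2\rceil$ and $m=n^4$. The right side of Lemma 4.5 is then at most $2\epsilon$. Combining it with (5) and (6) proves the risk bound.

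The number of restarts $J$ is $e^{\operatorname{poly}(Q,\kappa,1/\epsilon,1/\zeta)}$, which is independent of $d$. Each restart costs one projection and $Md+O(\epsilon^{-2}\ln(J/\epsilon))$ network evaluations. This gives the stated running time. ∎
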